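\documentclass[11pt,reqno]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]

\def\E{\mathbb{E}}
\def\N{\mathbb{N}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\X{\mathbb{X}}
\def\Bc{{\mathcal B}}
\def\Ec{{\mathcal E}}
\def\Tc{{\mathcal T}}

\begin{document}

\title{A Short Proof of the Huang--Nguyen-Huu--Zhou Theorem on Equilibrium Stopping, with Application to Probability Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

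\begin{abstract}
Huang, Nguyen-Huu and Zhou proved that iterated best responses turn every stopping law into an equilibrium, provided that the state is a one-dimensional diffusion with positive volatility, its drift-to-volatility ratio is locally square integrable along paths, the associated Girsanov exponential is a martingale, and the payoff functional satisfies a measurability and a Fatou condition. We give a short proof that uses only It\^o's product rule, Fatou's lemma and the intermediate value theorem. The key step is a deflator argument borrowed from arbitrage theory. It needs no change of measure, time change, scale function or result on the oscillation of Brownian paths, and it allows the martingale hypothesis to be dropped. We also recover their application to probability distortion, for a geometric Brownian motion that tends to zero.
\end{abstract}

\section{Introduction}\label{sec:intro}

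An agent who must decide when to sell an asset or leave a game may find that the plan she prefers today is one she will reject tomorrow. This happens under non-exponential discounting, mean--variance preferences and probability distortion. Following \cite{S55}, a \emph{sophisticated} agent treats her future selves as other players and looks for an \emph{equilibrium}, a rule that none of them wants to change.

\cite{HN18} described equilibrium stopping rules as the fixed points of a best-response operator $\Theta$, and found them by iteration under decreasing impatience. The main theorem of \citet*[Theorem 3.1]{HNZ20} treats a general payoff functional, subject to a measurability and a Fatou condition, and a one-dimensional diffusion
\[
dX_t=b(X_t)\,dt+a(X_t)\,dB_t,\qquad a>0 .
\]
It assumes that the stochastic exponential $Z$ of $-\int (b/a)(X)\,dB$ is well defined and is a martingale. It concludes that the iterates of $\Theta$ converge to an equilibrium from every initial rule.

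The difficulty is to show that $\Theta$ never removes a state from the stopping set. This rests on the fact that $X$ revisits its starting point immediately. \citet[Appendix A]{HNZ20} remove the drift by Girsanov's theorem, represent the resulting process as a time-changed Brownian motion, invoke the small-time oscillation of Brownian paths, and carry that property back through both transformations. They then examine the interior, boundary and isolated points of the stopping set in turn. In later work, \citet[Assumption 4.1]{HZ20} assume the oscillation and refer to this proof to verify it. \citet[Lemma 3.1]{HY21}, who work with Lipschitz coefficients, pass to natural scale and appeal to the theory of regular diffusions in \cite{RW00}.

The first aim of this paper is to prove the theorem without these tools. If $X_0=x$, the process
\[
M:=Z\,(X-x)
\]
is a continuous local martingale under the original measure, starts at zero, and has the sign of $X-x$. By Fatou's lemma, it cannot be positive on a whole interval $(0,t]$, nor negative on one. So it has a zero there, and $X$ has returned to $x$. The operator $\Theta$ then reduces to multiplication by an indicator, and the theorem follows in a few lines. It does not matter whether $Z$ is a true martingale, so we drop that hypothesis. (The scale function route also avoids it, for the coefficients to which it applies.)

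The ingredients have known sources. Multiplying by a deflator and applying Fatou's lemma is a standard way to exclude the immediate arbitrages of \cite{DS95}. See in particular the proof of Theorem 4.3 in \cite{F15}, where the result is attributed to \cite{St05}. \citet[Section 3]{B12} links arbitrages with nonnegative wealth to the two-way crossing of paths, and observes that continuous local martingales have this crossing property. The passage to the limit along increasing stopping sets comes from \cite{HN18} and \cite{HNZ20}. Our contribution is the shorter proof obtained by combining these ideas. No result of these papers is used without proof.

The second aim is to recover Theorem 4.1 of \cite{HNZ20}, which applies the main theorem to the probability distortion model of \cite{XZ13} when the underlying geometric Brownian motion tends to zero.

Section~\ref{sec:setup} gives the definitions. Section~\ref{sec:main} contains the main theorem and its entire proof. Section~\ref{sec:distortion} treats probability distortion, and Section~\ref{sec:conclusion} concludes. The appendix checks the hypotheses for the application and plays no part in the main theorem.

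\section{Stopping Laws and Equilibria}\label{sec:setup}

We use the framework of \citet[Section 2]{HNZ20}. Let $X^x$ denote a state process started at a point $x$ of the state space $\X$. Let $\Tc$ be the set of $[0,\infty]$-valued stopping times of its augmented natural filtration, with almost surely equal times identified. Stopping at $T\in\Tc$ is worth $J(x;T)\in\R$ to an agent at $x$, and
\[
u(x):=J(x;0)
\]
is the payoff from stopping at once. For a Borel set $D\in\Bc(\X)$, put
\[
T^x_D:=\inf\{t>0: X^x_t\in D\},\qquad \inf\emptyset:=\infty .
\]
Only the values of $J$ at these hitting times will matter.

\begin{Definition}[Stopping Laws]
The set $\Tc(\X)$ of stopping laws consists of the Borel maps $\tau:\X\to\{0,1\}$. A law $\tau$ prescribes stopping on $\ker(\tau):=\{x:\tau(x)=0\}$ and continuing elsewhere.
\end{Definition}

If all later selves use $\tau$, continuing at $x$ is worth $J(x;T^x_{\ker(\tau)})$. The current self compares this with $u(x)$, and keeps the prescribed action in case of a tie. Her best response is therefore
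\begin{equation}\label{Theta}
\Theta\tau(x):=
\begin{cases}
0,&\text{if } J(x;T^x_{\ker(\tau)})<u(x),\\
1,&\text{if } J(x;T^x_{\ker(\tau)})>u(x),\\
\tau(x),&\text{if } J(x;T^x_{\ker(\tau)})=u(x).
\end{cases}
\end{equation}
The conditions on $J$ are those of \citet[Assumption 2.1]{HNZ20}.

\begin{Assumption}\label{asm:J}
\leavevmode
\begin{itemize}
\item[(i)] The function $x\mapsto J(x;T^x_D)$ is Borel for each $D\in\Bc(\X)$.
\item[(ii)] If Borel sets $D_n$ increase to $D$, then $\liminf_{n\to\infty}J(x;T^x_{D_n})\le J(x;T^x_D)$ for each $x\in\X$.
\end{itemize}
\end{Assumption}

Taking $D=\X$ in (i) shows that $u$ is Borel. Thus $\Theta$ maps $\Tc(\X)$ into itself.

\begin{Definition}[Equilibrium Stopping Laws]
The set of equilibria is $\Ec(\X):=\{\tau\in\Tc(\X):\Theta\tau=\tau\}$.
\end{Definition}

\section{Convergence to Equilibrium: The One-Dimensional Case}\label{sec:main}

Throughout this section, $\X\subseteq\R$ is an open interval and $a,b:\X\to\R$ are Borel functions with $a>0$. For each $x\in\X$, the process $X=X^x$ is a weak solution of
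\begin{equation}\label{SDE}
dX_t=b(X_t)\,dt+a(X_t)\,dB_t,\qquad X_0=x,
\end{equation}
that remains in $\X$ at all times. Stochastic calculus is carried out in the filtration of this solution, which satisfies the usual conditions. With $\theta:=b/a$, the standing integrability condition of \cite{HNZ20} is
\begin{equation}\label{int}
\int_0^t\theta^2(X^x_s)\,ds<\infty\quad\text{a.s.,}\qquad\text{for all } t\ge0\text{ and }x\in\X .
\end{equation}
Under this condition, the process
\[
Z_t:=\exp\left(-\int_0^t\theta(X_s)\,dB_s-\frac12\int_0^t\theta^2(X_s)\,ds\right)
\]
is continuous and strictly positive, and $dZ_t=-\theta(X_t)Z_t\,dB_t$.

\begin{Lemma}\label{lem:return}
If \eqref{int} holds, then $T^x_{\{x\}}=0$ a.s.\ for every $x\in\X$.
\end{Lemma}

\begin{proof}
Let $M:=Z(X-x)$. By the product rule,
\[
dM_t=Z_t\big[b(X_t)-a(X_t)\theta(X_t)\big]dt+Z_t\big[a(X_t)-(X_t-x)\theta(X_t)\big]dB_t .
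\]
The drift vanishes, so $M$ is a continuous local martingale with $M_0=0$. Stopped at $\rho:=\inf\{s\ge0:M_s<0\}$, it is nonnegative. Fix $t>0$. Fatou's lemma along a localizing sequence gives $\E[M_{t\wedge\rho}]\le0$, and hence
\begin{equation}\label{zero}
M_{t\wedge\rho}=0\quad\text{a.s.}
\end{equation}
On the event that $M>0$ throughout $(0,t]$, we have $M_{t\wedge\rho}=M_t>0$, so this event is null. The same holds with $-M$ in place of $M$. By the intermediate value theorem, $M$ a.s.\ has a zero in $(0,t]$. As $Z>0$, this gives $T^x_{\{x\}}\le t$ a.s. Now let $t\downarrow0$ along a sequence.
\end{proof}

\begin{Proposition}\label{prop:product}
If \eqref{int} holds, then for all $\tau\in\Tc(\X)$ and $x\in\X$,
\begin{equation}\label{product}
\Theta\tau(x)=\tau(x)\,\mathbf 1\big\{J(x;T^x_{\ker(\tau)})\ge u(x)\big\}.
\end{equation}
\end{Proposition}

\begin{proof}
If $\tau(x)=1$, this is the definition \eqref{Theta}. If $\tau(x)=0$, then $T^x_{\ker(\tau)}\le T^x_{\{x\}}=0$ a.s., so there is a tie in \eqref{Theta} and $\Theta\tau(x)=0$.
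\end{proof}

\begin{Theorem}\label{thm:main}
Let $X$ be as in \eqref{SDE}, and suppose that \eqref{int} and Assumption~\ref{asm:J} hold. For every $\tau\in\Tc(\X)$, the pointwise limit $\tau_*:=\lim_{n\to\infty}\Theta^n\tau$ exists and belongs to $\Ec(\X)$. Consequently,
\begin{equation}\label{char}
\Ec(\X)=\Big\{\lim_{n\to\infty}\Theta^n\tau:\ \tau\in\Tc(\X)\Big\}.
\end{equation}
\end{Theorem}

\begin{proof}
By \eqref{product}, the laws $\Theta^n\tau$ decrease to some $\tau_*\in\Tc(\X)$, so their kernels $D_n$ increase to $D:=\ker(\tau_*)$. If $\tau_*(x)=1$, then for every $n$ we have $\Theta^{n+1}\tau(x)=1$, and thus $J(x;T^x_{D_n})\ge u(x)$. Assumption~\ref{asm:J}(ii) gives $J(x;T^x_D)\ge u(x)$. Hence, when \eqref{product} is applied to $\tau_*$, the indicator equals $1$ wherever $\tau_*$ does. That is, $\Theta\tau_*=\tau_*$. This proves one inclusion in \eqref{char}. The other holds because an equilibrium equals all of its own iterates.
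\end{proof}

This is Theorem 3.1 of \cite{HNZ20}, without the hypothesis that $Z$ is a martingale. Uniqueness in law and the strong Markov property, which are part of their setting, were not used either.

\begin{Remark}[Two-Sided Oscillation]\label{rem:osc}
The oscillation on which the original proof is based was not needed above, but it also follows from \eqref{zero}. By continuity, a.s.\ $X=x$ on $[0,\rho)$. Therefore $0=\langle X\rangle_{t\wedge\rho}=a^2(x)(t\wedge\rho)$, and $\rho=0$. The same applies to $-M$. Almost surely, then, $X$ takes values on both sides of $x$ in every interval $(0,t]$, and so covers a neighborhood of $x$ during that interval. In particular, $T^x_D=0$ a.s.\ whenever $x$ lies in the closure of $D$.
\end{Remark}

The next two examples show that the martingale hypothesis was a real restriction, and that continuity of paths alone would not be enough.

\begin{Example}
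Let $X$ be the three-dimensional Bessel process, so that $\X=(0,\infty)$, $a=1$ and $b(x)=1/x$. Its paths are continuous and positive, which gives \eqref{int}. Here $Z=x/X^x$, the classical example of a local martingale that is not a martingale. Theorem~\ref{thm:main} nevertheless applies to every $J$ satisfying Assumption~\ref{asm:J}.
\end{Example}

\begin{Example}
Let $X^x_t=x+t$ on $\X=\R$, which violates $a>0$. Choose a continuous $f:[0,\infty]\to\R$ with $f(0)=0$, $f(1)=1$ and $f(\infty)=-1$. Set $J(x;T):=\mathbf 1_{\mathbb Z}(x)\,\E[f(T)]$, so that $u=0$. Assumption~\ref{asm:J} holds, because $J$ vanishes for $x\notin\mathbb Z$ and $T^x_{D_n}\downarrow T^x_D$ whenever $D_n\uparrow D$. However, $\Theta$ exchanges the laws with kernels $\emptyset$ and $\mathbb Z$, so their iterates do not converge.
\end{Example}

\section{Application to Probability Distortion}\label{sec:distortion}

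Let $dS_t=\mu S_t\,dt+\sigma S_t\,dB_t$ with $S_0>0$ and $\sigma>0$, and assume that $\beta:=1-2\mu/\sigma^2>0$. As in \cite{XZ13}, take $X:=S^\beta$ as the state, with $\X=(0,\infty)$. Then
\[
X^x_t=x\exp\left(\beta\sigma B_t-\tfrac12\beta^2\sigma^2t\right)
\]
is a martingale that tends to $0$ a.s. With $X^x_\infty:=0$, its paths are a.s.\ continuous on $[0,\infty]$.

Let the payoff $U:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $U(0)=0$. Let the distortion $w:[0,1]\to[0,1]$ be continuous and strictly increasing, with $w(0)=0$ and $w(1)=1$. Writing $u(x):=U(x^{1/\beta})$, the distorted expected payoff is
\begin{equation}\label{Jw}
J(x;T):=\int_0^\infty w\big(\P[u(X^x_T)>y]\big)\,dy .
\end{equation}
Note that $J(x;0)=u(x)$, in agreement with Section~\ref{sec:setup}.

\begin{Lemma}\label{lem:Jw}
If $\beta>0$, the functional \eqref{Jw} is finite at every hitting time $T^x_D$ and satisfies Assumption~\ref{asm:J}.
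\end{Lemma}

This is proved in Appendix~\ref{app}. It yields Theorem 4.1 of \cite{HNZ20}.

\begin{Theorem}
Let $\beta>0$, and let $J$ be given by \eqref{Jw} with $U$ and $w$ as above. Then $\Theta^n\tau$ converges pointwise to an equilibrium for every stopping law $\tau$, and \eqref{char} holds with $\X=(0,\infty)$.
\end{Theorem}

\begin{proof}
Here $a(x)=\beta\sigma x>0$ and $\theta=0$, so \eqref{int} holds. Apply Lemma~\ref{lem:Jw} and Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

Under Assumption~\ref{asm:J}, one property of the state suffices for the best-response iteration to converge to an equilibrium: the state must revisit its starting point immediately. For the diffusion \eqref{SDE} under condition \eqref{int}, this can be read off from the local martingale $Z(X-x)$. The exponential $Z$ serves only as a positive multiplier and never as a probability density, which is why it need not be a martingale.

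\appendix

\section{Proof of Lemma~\ref{lem:Jw}}\label{app}

Write $\overline D$ for the closure of $D$ in $(0,\infty)$. By continuity of paths, $X^x_{T^x_D}\in\overline D\cup\{0\}$.

\begin{proof}[Proof of Lemma~\ref{lem:Jw}]
(i) Fix a Borel set $D$. For $x\in\overline D$, Remark~\ref{rem:osc} gives $J(x;T^x_D)=u(x)$. Otherwise $x$ lies in a component $(p,q)$ of $(0,\infty)\setminus\overline D$, where $0\le p<q\le\infty$. Put $T:=T^x_D$.

If $q<\infty$, every interval $[q,q+\varepsilon)$ meets $D$, so $X^x$ cannot reach a level above $q$ without first hitting $D$. The same reasoning applies below $p$ if $p>0$. Hence $X^x$ stays in $[p,q]$ up to time $T$, and $X^x_T\in\{p,q\}$.

If $q=\infty$, it follows that $J(x;T)=u(p)$. If $q<\infty$, the stopped martingale is bounded, so $\P[X^x_T=q]=(x-p)/(q-p)$. This gives
\[
J(x;T)=u(p)+w\left(\frac{x-p}{q-p}\right)\big(u(q)-u(p)\big),
\]
the two-point formula of \cite{XZ13} and \citet[Lemma B.1]{HNZ20}. Thus $x\mapsto J(x;T^x_D)$ is finite, and its restrictions to $\overline D$ and to each of the countably many components are continuous. It is therefore Borel.

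(ii) Fix $x>0$, let $D_n\uparrow D$, and write $T_n:=T^x_{D_n}$ and $T:=T^x_D$. Then $T_n\downarrow T$ on every path, so $u(X^x_{T_n})\to u(X^x_T)$ a.s. As $w$ is continuous, the integrand of $J(x;T_n)$ in \eqref{Jw} converges to that of $J(x;T)$ for all but countably many $y$.

If $D$ contains a point $c>x$, then $c\in D_n$ for large $n$, and hence $X^x_{T_n}\le c$. If it contains no such point, the same bound holds with $c:=x$. In both cases the integrands are eventually bounded by $\mathbf 1_{[0,u(c)]}(y)$. Dominated convergence gives $J(x;T_n)\to J(x;T)$.
\end{proof}

\end{document}
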